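# The Limits of Super-Linear Recommendations: Convergence, Cycles and Undecidability on Social Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bressan, Leucci, Panconesi, Raghavan and Terolli proved that a market in which friends recommend products in proportion to their popularity has a unique, explicit limit. Super-linear recommendations they could only simulate. We study their basic scenario when a product of share $x$ is recommended in proportion to a smooth, strictly convex score $g(x)$ with $g(0)=0$. With at least four products, the market converges almost surely for all undirected graphs, trust levels, preferences and histories if and only if $g$ is a multiple of $e^{\lambda x}-1$. For every other score, once trust exceeds an explicit threshold below one, there is an undirected graph on which market shares cycle forever. If the score and the trust level are computable, there is also one fixed market in which it is undecidable, from the purchase histories, whether a product will end with a low or a high share. For the powers $x^\beta$, $\beta>1$, three products suffice when trust exceeds $1/\beta$, and any positive trust suffices when there are enough products.

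## 1. Introduction

A store that installs a recommender system would like to know what it will do to sales. Will the market settle? Will a product that few people want become a hit? Bressan et al. [5] posed these questions in a model where users, linked by a social graph, buy products forever. At each purchase a user follows its own taste or, with probability $\alpha$, the recommendation of a friend. If the friend recommends each product in proportion to how often it has bought it, the expected shares converge to a limit that a matrix inversion provides.

Recommenders often favour popular products more than proportionally. For this case [5] reports simulations with squared popularity, in which social graphs distorted the market less than a clique did. This leaves the two basic questions open. Does a super-linear market have a limit, and can its long-run behaviour be computed?

There are reasons to expect positive answers when friendship is mutual. All products are treated alike, all feedback is positive, and symmetric networks with positive feedback usually have an energy that decreases until they come to rest. The noise of individual purchases also seems to rule out delicate behaviour.

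We show that this expectation is correct for exactly one family of rules. Let a friend recommend a product of share $x$ in proportion to a smooth, strictly convex score $g(x)$ with $g(0)=0$, and let there be at least four products. If $g(x)=c(e^{\lambda x}-1)$, the market converges almost surely on every undirected graph. For any other score, and $\alpha$ above an explicit threshold, some undirected graph makes it cycle forever.

Our main result is that in the second case the market can also compute. For computable $g$ and $\alpha$ we build a single finite graph, with fixed preferences, whose users simulate a universal machine. The input is written in their past purchases. With probability as close to one as desired, a designated product ends with a high share if the machine halts and with a low share otherwise. No algorithm, with any amount of simulation, can therefore forecast this market.

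For $g(x)=x^\beta$ the phenomenon appears at every computable $\beta>1$ and $\alpha>0$, provided the catalogue is large. The two outcomes are then a share near $0$ and a share near $\alpha$, the widest swing that the recommender could possibly cause. In this sense the theory of [5] cannot be extended to any exponent above one.

These are worst-case statements about constructed graphs. They do not contradict the experiments of [5], but they show that mutual ties alone cannot explain them. We review earlier work in § 2, state the results in § 3, and specialise them to squared popularity in § 4. All proofs are in the appendix.

## 2. Related Work

The experiment of Salganik, Dodds and Watts [23] showed that popularity feedback makes cultural markets hard to predict, and Fleder and Hosanagar [8] modelled the concentration of sales that it causes. Maldonado et al. [17] analysed power-law popularity signals in markets without a graph. In these works unpredictability means that chance selects the outcome. In our undecidable market the outcome is almost deterministic.

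Mathematically the model is a system of interacting urns, and we use the usual link between urns and differential equations [2]. Convergence is known for several nonlinear urn models on graphs and for strongly reinforced interacting urns [3, 22]. The closest non-convergence result is that of Costa and Jordan [6], whose three-colour urn cycles because each colour is made to reinforce the next. Our model has no such built-in rotation, either among products or among users. Our convergence proof uses Hopfield's energy [12]. The role of integrable choice rules in such proofs is well known in game dynamics [11, 24].

Differential equations can simulate Turing machines [4, 10], and we use Branicky's two-phase clock. Cotler and Rubinfien [7] recently made polynomial simulations robust to forcing and embedded one in a reaction–diffusion system. Baeumer and Kresin [1] proved that stationarity of Hawkes processes with signed interactions is undecidable; as here, the growing scale of the process suppresses the noise. Stability of homogeneous polynomial fields is also undecidable [15, 25]. These constructions are free to choose polynomials or signed, asymmetric coefficients. Here the nonlinearity is prescribed and we may choose only an unweighted undirected graph and the preferences. Overcoming this restriction is the main technical step. It draws on the weak coupling of critical units [13] and on the idea of realising prescribed Taylor expansions [20].

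## 3. A Model for Super-Linear Recommenders

We use the basic scenario of [5] and change only the recommendation rule.

**Products and users.** There are $m$ products and $n$ users. Let $\Delta$ be the simplex of distributions over products. User $u$ has a preference $b_u\in\Delta$ and a nonempty initial history of purchases. Its *local shares* $x_u^t\in\Delta$ are the frequencies of the products in its history after step $t$. The *market share* of a product is its frequency among all purchases.

**The graph.** Users are the vertices of a simple, undirected, unweighted graph without isolated vertices.

**The score.** A *score* is a nonnegative function $g\in C^1[0,1]$ with $g(0)=0$ that is smooth on $(0,1)$ with $g''>0$. It defines the recommendation distribution
$$\phi_p(x)=\frac{g(x_p)}{Z(x)},\qquad Z(x)=\sum_q g(x_q).$$
A score is *exponential* if $g(x)=c(e^{\lambda x}-1)$ with $c,\lambda>0$, and a *power* if $g(x)=x^\beta$ with $\beta>1$.

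**The purchasing process.** Fix the trust level $\alpha\in(0,1)$. At each step a uniformly random user $u$ buys one product. With probability $1-\alpha$ the product is drawn from $b_u$. Otherwise $u$ picks a uniformly random neighbour $v$ and draws it from $\phi(x_v^t)$. The market *converges* if $x^t=(x^t_1,\dots,x^t_n)$ does.

### 3.1 Analysis of the model

The strength of the feedback when $j$ products share the lead is measured by
$$\Gamma_j=\max_{1/m\le a\le 1/j}\ \frac{g'(a)}{j\,g(a)+(m-j)\,g\big(\frac{1-ja}{m-j}\big)},$$
where the last term is omitted if $m=j$. Taking $a=1/3$ shows that $\Gamma_3>1$ for every score and every $m\ge3$.

**Theorem 1.** *Fix any graph, preferences and histories.*

*(a) If $\alpha\Gamma_1<1$, the market converges almost surely to a deterministic limit that does not depend on the histories.*

*(b) If $g$ is exponential, the market converges almost surely, for all $\alpha$ and $m$.*

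Part (a) is a routine contraction argument. The next two theorems hold under the following hypothesis.

> **(H)** $\alpha\Gamma_3>1$, and either $m\ge4$ and $g$ is not exponential, or $m=3$ and $g$ is a power.

**Theorem 2.** *Under (H) there are a connected graph and a nonempty open set of preferences with the following property. For every $\delta>0$ there are histories from which, with probability at least $1-\delta$, the market share of product 1 does not converge.*

The share oscillates on the time scale $\log t$. Since $\Gamma_3>1$, Theorems 1 and 2 classify the scores.

**Corollary 1.** *Let $m\ge4$. A score guarantees almost sure convergence for all graphs, trust levels, preferences and histories if and only if it is exponential.*

For the main result, fix a counter machine $\mathcal M$ whose halting problem on inputs $N\in\mathbb N$ is undecidable [18].

**Theorem 3.** *Assume (H), and let $g$ and $\alpha$ be computable. There are a connected graph, computable preferences, rationals $\sigma_0<\sigma_1$, and an algorithm that maps each $N$ and each rational $\delta>0$ to initial histories such that, with probability at least $1-\delta$:*

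- *if $\mathcal M$ does not halt on $N$, the market share of product 1 converges to a limit below $\sigma_0$;*
- *if $\mathcal M$ halts on $N$, the lower limit of that share exceeds $\sigma_1$.*

*If $g$ is a computable power, then for every computable $\alpha\in(0,1)$ and every $\epsilon>0$, all sufficiently large $m$ satisfy (H) and allow $\sigma_0<\epsilon$ and $\sigma_1>\alpha-\epsilon$.*

The graph and the preferences do not depend on $N$ or $\delta$. Taking $\delta=1/10$ shows that no algorithm can estimate, from the histories and to within $1/3$, the probability that product 1 eventually stays above $\sigma_1$. The last statement is best possible, because for given preferences all limit points of a market share lie in a fixed interval of length $\alpha$.

**Why mutual ties do not help.** The derivative of $\phi$ fails to be symmetric on directions involving three products when the three points $(g(x_p),g'(x_p))$ are not collinear. Exponential scores are exactly those for which these points always are collinear. For any other score, a common friend of two communities can pass a signal from the first to the second with one strength, and back with another. Both strengths can take either sign, depending on that friend's taste. We tune the communities to the edge of instability, where such weak signals determine the motion. This realises any homogeneous quadratic vector field exactly, up to cubic terms (Proposition 1).

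**Why noise does not help.** We run the machine ever closer to an equilibrium. The distance decays no faster than $1/\log t$, while the sampling noise decays polynomially in $t$. The cubic terms fade as well, so an infinite computation survives. If the machine halts, the state leaves the equilibrium and flips a bistable community, which most of the market follows.

## 4. The Quadratic Recommender

For a power, $\Gamma_3=\beta$ when $m=3$. Moreover $\Gamma_3$ with $3k$ products equals $\Gamma_1$ with $k$ products. The catalogue sizes in Theorems 1(a) and 3 thus match up to a factor of three.

For $g(x)=x^2$ a direct calculation gives $\Gamma_j=1+\sqrt{m/j}$. Consider the trust level $\alpha=0.2$ used in [5]. With at most $15$ products, every market has a unique limit. This covers the catalogues of $2$ and $10$ products simulated there. With $49$ or more products, there are markets that cycle and markets that cannot be forecast.

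Our graphs are very large, and the simulated machine is extremely slow. The preferences in Theorem 3 are finely tuned, unlike those in Theorem 2. We make no claim about typical social networks, or about the range between the two thresholds.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $e_p$ is a unit vector. Let $T=\{v\in\mathbb R^m:\sum_p v_p=0\}$. With $h_p=g'(x_p)$, the derivative of $\phi$ at $x$ acts on $T$ by
$$(J(x)v)_p=\frac{h_pv_p-(h\cdot v)\,\phi_p(x)}{Z(x)}.\tag{1}$$
Let $M_{uv}=1/\deg u$ if $u\sim v$, and $0$ otherwise. The mean field of the market is
$$F_u(x)=-x_u+G_u(x),\qquad G_u(x)=(1-\alpha)b_u+\alpha\sum_vM_{uv}\phi(x_v).$$
An *$\eta$-path* is an absolutely continuous curve $x(s)\in\Delta^n$, $s\ge0$, whose error $e=x'-F(x)$ satisfies $|e|\le\eta e^{-s/3}$ almost everywhere.

### A. Proof of Theorem 1

**Lemma 1.** *Let $k$ be the length of the first user's history and $s_t=\log(1+t/(kn))$. Almost surely, for some $\eta$, there is an $\eta$-path with $|x^t-x(s_t)|\to0$. Given $\eta,\delta>0$, one can compute $k_0$ such that, if all histories have the same length $k\ge k_0$, this holds with the given $\eta$ and with $x(0)=x^0$ with probability at least $1-\delta$.*

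*Proof.* For real $t\ge0$ put $k_t=k+t/n$ and
$$x(s_t)=\frac1{k_t}\Big(kx^0+\frac1n\int_0^tG(x^{\lfloor i\rfloor})\,di\Big).$$
This curve lies in $\Delta^n$, and $dx/ds=-x+G(x^{\lfloor t\rfloor})$. At integer times, the vector of purchase counts minus $k_tx(s_t)$ is a martingale with increments at most $1$ in each coordinate. It starts at $0$ if all histories have length $k$.

By Azuma's inequality, a given coordinate differs from its initial value by more than $k_t^{2/3}$ with probability at most $2\exp(-k_t^{1/3}/2n)$. The sum of these bounds over $t$ is finite and tends to $0$ as $k\to\infty$. Outside these events,
$$|x^{\lfloor t\rfloor}-x(s_t)|\le Ck_t^{-1/3}=Ck^{-1/3}e^{-s_t/3}.$$
Since $G$ is Lipschitz, both claims follow, the first by Borel–Cantelli. ∎

All users buy at the same rate, so a market share is asymptotically the average of the local shares. It therefore suffices to study paths.

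**Part (a).** Suppose $h_p\ge h_q$. By (1), only coordinate $p$ of $J(x)(e_p-e_q)$ can be positive, and it is at most $h_p/Z$. The vectors $(e_p-e_q)/2$ are the extreme points of the $\ell^1$ unit ball of $T$. So the $\ell^1$ operator norm of $J(x)$ is at most $\max_ph_p/Z$, which is at most $\Gamma_1$ by Jensen's inequality. Hence $G$ is an $\alpha\Gamma_1$-contraction for the norm $\max_u|x_u|_1$. The distance $D$ from a path to the fixed point satisfies $D'\le-(1-\alpha\Gamma_1)D+C\eta e^{-s/3}$, and tends to $0$.

**Part (b).** We may take $g(x)=e^{\lambda x}-1$, so that $h_p=\lambda(Z\phi_p+1)$. On $T$, equation (1) becomes
$$J=\lambda(\operatorname{diag}\phi-\phi\phi^{\top})+(\lambda/Z)I,$$
which is symmetric and uniformly positive definite. Also $\Phi=\lambda^{-1}\log Z$ has derivative $v\mapsto\phi\cdot v$ on $T$. Define
$$E=\sum_u\deg(u)\big[(x_u-(1-\alpha)b_u)\cdot\phi(x_u)-\Phi(x_u)\big]-\frac\alpha2\sum_u\sum_{v\sim u}\phi(x_u)\cdot\phi(x_v).$$
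Then $\nabla_uE=-\deg(u)J(x_u)F_u$.

Put $y=e^{-s/3}$ and $V=E+C_1y^2$, with $C_1$ large in terms of $\eta$. Along an $\eta$-path,
$$V'\le-c(|F|+y)^2,\qquad |\nabla V|+|(x',y')|\le C(|F|+y).$$
So $V$ decreases strictly to a limit $V_\infty$, which is its value on the compact limit set of $(x,y)$. As $V$ is analytic, Łojasiewicz's inequality [16] gives $\theta\in(0,1)$ with $|V-V_\infty|^\theta\le C|\nabla V|$ near that set. For large $s$ we get $-\frac d{ds}(V-V_\infty)^{1-\theta}\ge c|x'|$. The path has finite length, so it converges. ∎

### B. Realising quadratic vector fields

For $v\in T$ write $v\succeq0$ if $v_q\le0$ for all $q\ne1$, and $v\succ0$ if all these inequalities are strict. Then $x\succeq y$ implies $x_1\ge y_1$. Call an interior point $y\in\Delta$ *led* if $y_1>y_q$ for all $q\neq1$. Let $\lambda(x)$ be the largest eigenvalue of $J(x)$.

**Lemma 2.** *(a) At an interior point, $J$ is self-adjoint for $\langle v,v'\rangle=\sum_p v_pv'_p/\phi_p$. Its eigenvalues lie in $(0,\max_ph_p/Z]$. The eigenvectors for the upper bound are exactly the vectors of $T$ supported on the most popular products.*

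*(b) Let $y$ be led. Then $x\succeq y$ implies $\phi(x)\succeq\phi(y)$, and likewise for $\succ$. The map $J(y)$ sends nonzero vectors $\succeq0$ to vectors $\succ0$. Thus $\lambda(y)$ is simple, with an eigenvector $\succ0$.*

*Proof.* By (1), $\langle Jv,v'\rangle=\sum_p(h_p/Z)v_pv_p'/\phi_p$, which gives (a). At $y$ we have $h\cdot v=\sum_{q\ne1}(h_1-h_q)(-v_q)>0$ for nonzero $v\succeq0$. With (1) this gives the claim on $J(y)$, and Perron–Frobenius applies. By convexity it also gives $Z(x)\ge Z(y)$, hence the claim on $\phi$. ∎

A *design* is a finite set of nodes with a nonnegative matrix $K$ and interior *base points* $X_u\in\Delta$. We require that the rows of $K$ sum to at most $\alpha$ and that the vectors
$$c_u=X_u-\sum_vK_{uv}\phi(X_v)$$
have positive entries. Node $u$ *listens to* $v$ if $K_{uv}>0$. The field of the design, which defines its paths, is
$$F_u(x)=X_u-x_u+\sum_vK_{uv}\big(\phi(x_v)-\phi(X_v)\big).$$
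A design is *mutual* if $K_{uv}=\alpha W_{uv}/\sum_{v'}W_{uv'}$ for a symmetric nonnegative integer matrix $W$ with connected support. Then $F$ is the mean field of the weighted graph $W$ with preferences $b_u=c_u/(1-\alpha)$.

**Lemma 3.** *For each such $W$ there is a connected simple graph, split into equal groups indexed by the nodes, with the following property. Give all users in group $u$ the same preference $b_u$. Then the group averages of any $\eta$-path that starts constant on groups form a $C\eta$-path for $W$. The same holds for errors bounded by $\eta$ instead of $\eta e^{-s/3}$.*

*Proof.* Multiply $W$ by a large even integer $D$. By Friedman's theorem [9], for fixed even $d\ge4$ and all large $n_0$, there is a simple $d$-regular graph on $n_0$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt d$. For each $W_{uv}>0$ take such a graph of degree $W_{uv}$. Place it inside group $u$ if $u=v$, and otherwise place its bipartite double cover between groups $u$ and $v$.

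On vectors constant on groups, $M$ acts as $K/\alpha$. It also preserves the vectors with mean zero in each group, and has norm $O(D^{-1/2})$ on them. In particular the graph is connected. Split a path accordingly as $\bar x+x^\perp$. Since $\phi$ is Lipschitz, for large $D$ we get $|x^\perp|'\le-\frac12|x^\perp|+|e|$. Thus $|x^\perp|\le6\eta e^{-s/3}$, or $2\eta$ in the second case, and the claim for $\bar x$ follows. ∎

Expand $F(X+\xi)=A\xi+B(\xi)+O(|\xi|^3)$ with $B$ quadratic. Suppose that $0$ is a semisimple eigenvalue of $A$ of multiplicity $d$, and that the other eigenvalues have negative real parts. Fix a linear map $\Omega$ into $\mathbb R^d$ that is bijective on $\ker A$.

For this design and nearby ones, let $\Pi$ be the spectral projection for the $d$ eigenvalues near $0$. Let $L=\Omega\Pi$, and let $R$ be the inverse of $\Omega$ on the range of $\Pi$. The *jet* of the design is the pair
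$$\big(LAR,\ z\mapsto LB(Rz)\big),$$
and it is smooth in $(K,X)$. The design *realises* a homogeneous quadratic map $Q:\mathbb R^d\to\mathbb R^d$ if its jet is $(0,Q)$. It does so *stably* if, in addition, the jet is a submersion as a function of $X$.

For a design realising $Q$, put $\xi=x-X$, $z=L\xi$ and $\zeta=\xi-Rz$. Along a path near $X$,
$$\zeta'=A\zeta+O(|\xi|^2+|e|),\qquad z'=Q(z)+O(|z||\zeta|+|\zeta|^2+|\xi|^3+|e|).\tag{2}$$

**Lemma 4.** *Fix $\gamma\in(1,2)$ and a design realising $Q$. There are $C,\rho_0>0$, valid also for nearby designs realising $Q$, with the following property. Suppose an $\eta$-path has $z(0)\ne0$, $|\zeta(0)|\le|z(0)|^\gamma$ and $\eta\le|z(0)|^3/2$. Then, as long as $|z|\le\rho_0$,*
$$|\zeta|\le C|z|^\gamma,\qquad|z'-Q(z)|\le C|z|^{1+\gamma}.$$

*Proof.* Choose a Euclidean norm $\|\cdot\|\le|\cdot|$ on $\ker L$ in which $A$ contracts at rate $c$. It can be chosen uniformly for nearby designs. Consider an initial interval on which $\|\zeta\|\le2|z|^\gamma$ and $|e|\le|z|^3$. On it (2) gives both conclusions, and $|z'|\le C|z|^2$.

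For small $\rho_0$ this implies $|z(s)|\ge|z(0)|e^{-s/9}$, hence $|e|\le|z|^3/2$. Also $q=\|\zeta\|/|z|^\gamma$ satisfies $q'\le-(c-C\rho_0)q+C\rho_0^{2-\gamma}$, so $q$ cannot reach $2$. The interval therefore extends as long as $|z|\le\rho_0$. ∎

**Proposition 1.** *Under (H), every homogeneous quadratic $Q$ on $\mathbb R^d$ is stably realised by a design with symmetric $K$ and row sums below $\alpha$. This design has a node $o$ such that $X_o$ is led and $(Re_d)_o\succ0$.*

*Proof.* We construct two types of critical node, couple them through relays, and tune the relays.

**Two critical types.** By (H) there is an interior point $X^\circ=(a,a,a,a',\dots,a')$, with $a>a'$ if $m>3$, such that $\lambda^\circ=\lambda(X^\circ)=g'(a)/Z>1/\alpha$. The entries of $X^\circ-\phi(X^\circ)/\lambda^\circ$ are $X_p^\circ-g(X_p^\circ)/g'(a)$, which are positive by strict convexity.

Let $r_0=(2,-1,-1,0,\dots,0)$ and $X_\pm=X^\circ\pm tr_0$ for small $t>0$. By Lemma 2 the eigenvalues $\lambda_\pm=\lambda(X_\pm)$ are simple, and they tend to $\lambda^\circ$ as $t\to0$. Let $r_\pm,\ell_\pm$ be right and left eigenvectors with $\ell_\pm\cdot r_\pm=1$.

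We may take $r_-=e_2-e_3$ and $\ell_-=r_-/2$, which are odd under the swap of products 2 and 3. The point $X_+$ is led, so we may take $r_+\succ0$. By simplicity, $r_+$ and $\ell_+$ are even under the swap. With $|r_+|=|r_0|$, Lemma 2(a) gives $r_+\to r_0$ and $\ell_+\to r_0/6$ as $t\to0$. Put
$$q_\pm=\frac{\ell_\pm\cdot D^2\phi(X_\pm)[r_\pm,r_\pm]}{2\lambda_\pm}.$$
By parity $q_-=0$. Differentiating $r_0\cdot\phi(X^\circ+tr_0)$ twice at $t=0$ gives $6g''(a)/Z$. Hence $q_+>0$ for small $t$.

**Asymmetric transmission.** For interior $Y$ define
$$f_1(Y)=\ell_-\cdot J(Y)r_+,\qquad f_2(Y)=\ell_+\cdot J(Y)r_-.$$
We claim that these functions are linearly independent for small $t$. Independence is an open condition, so it suffices to check their limits. Up to constants, these are $\bar f_1=r_-\cdot Jr_0$ and $\bar f_2=r_0\cdot Jr_-$. Writing $g_p=g(Y_p)$, equation (1) gives
$$\bar f_1-\bar f_2=\frac2{Z^2}\det\begin{pmatrix}1&g_1&h_1\\1&g_2&h_2\\1&g_3&h_3\end{pmatrix},\qquad \bar f_2=-\frac{h_2-h_3}{Z^2}\Big(3g_1+\sum_{p>3}g_p\Big).$$
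When $Y_1=Y_2\ne Y_3$ the determinant vanishes and $\bar f_2$ does not. So we need only show that the determinant is not identically zero.

For a power, the curve $(g,g')$ is the graph of a strictly concave function and has no three collinear points. For $m\ge4$, suppose the determinant vanishes identically. Then any three points of the curve whose parameters sum to less than $1$ are collinear. Taking two of the parameters small shows that the whole curve lies on a line. Thus $g'=\lambda g+\text{const}$, where $\lambda>0$ because $g''>0$. As $g(0)=0$, the score is exponential, contrary to (H). This proves the claim.

Fix a small $t$, and rescale $r_+$ and $\ell_+$ so that $q_+=1$. The map $f=(f_1,f_2)$ is odd under the swap, so no nontrivial combination of its components is constant. There are therefore two points at which the derivatives of $f$ together have rank two. These points and their swaps form a quadruple at which $\sum_{i=1}^4f(Y^i)$ vanishes and is a submersion.

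The functions $\ell_\pm\cdot J(Y)r_\pm$ are not constant either. They exceed $1$ at $X_\pm$, while at a vertex of $\Delta$ we have $J=(g'(0)/g(1))I$ with $g'(0)/g(1)<1$.

**The network.** The *main* nodes are $d$ nodes of type $-$ and $d(d+1)$ nodes of type $+$, with base points $X_-$ and $X_+$. Main node $u$ has a loop of weight $1/\lambda_u+\varepsilon^2s_u$, with $s_u$ chosen below.

For each pair of main nodes of opposite types, add four *relays* adjacent to both, with base points near the quadruple above. Give each main node also a private relay, at a point where $\ell_u\cdot J(Y)r_u$ has nonzero derivative. All relay edges have weight $\varepsilon$ in both directions. For small $\varepsilon$ this is a design with symmetric $K$ and row sums below $\alpha$. Let $Y$ now denote the list of the relays' base points.

At $\varepsilon=0$, zero is a semisimple eigenvalue of $A$, with eigenvectors $r_u$ at the main nodes. All other eigenvalues are negative. The corresponding invariant subspace and projection depend smoothly on $(\varepsilon,Y)$ [14, Ch. II]. Use the coordinates $w_u=\ell_u\cdot\xi_u$ on this subspace. On it, a relay $y$ has
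$$\xi_y=\varepsilon\sum_{v\sim y}\lambda_vw_vr_v+O(\varepsilon^2).$$
Substituting into the equations of the main nodes shows that $A$ acts as $\varepsilon^2H(\varepsilon,Y)$, where $H$ is smooth and
$$H_{uv}(0,Y)=\delta_{uv}\lambda_us_u+\lambda_v\sum_{y\sim u,\ y\sim v}\ell_u\cdot J(Y_y)r_v .$$

Entries between distinct nodes of the same type vanish. All the other entries can be varied independently through $Y$: the shared relays control the off-diagonal entries, and the private relays then control the diagonal. Consequently, for any matrices $U,V$ and all small $\varrho>0$, we can choose $Y$ and the $s_u$ so that
$$H(0,Y)=\varrho\begin{pmatrix}-I&V\\U&-I\end{pmatrix},$$
and small changes of $Y$ can move $V$ in any direction while fixing the other blocks.

**Tuning.** Let the rows of $U$ be the vectors $\pm(e_i+e_j)$ for $i\le j\le d$, and let squares of vectors be entrywise. The linear map
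$$V\mapsto\big(VU,\ z\mapsto V(Uz)^2\big)$$
is onto. Indeed, opposite rows separate the linear part from the quadratic part, the forms $z_i+z_j$ span the linear forms, and their squares span the quadratic forms. Choose $V$ with image $(I,2Q)$. Then $H(0,Y)$ has the semisimple eigenvalue $0$ with multiplicity $d$, and its other eigenvalues are $-\varrho$ and $-2\varrho$.

Let $\Omega$ read the coordinates $w_u$ of the nodes of type $-$. For $\varepsilon>0$ the jet has the form $(\varepsilon^2\Lambda,\tilde Q)$. The pair $(\Lambda,\tilde Q)$ extends smoothly to $\varepsilon=0$, where it equals the jet of the field $Hw+(q_uw_u^2)_u$.

To compute this for nearby $V$, put $S=(VU)^{1/2}$. The maps $R$ and $L$ of this field are $z\mapsto(z,US^{-1}z)$ and $(z,y)\mapsto\frac12(z+S^{-1}Vy)$. Hence
$$(\Lambda,\tilde Q)=\Big(\varrho(S-I),\ z\mapsto\tfrac12S^{-1}V(US^{-1}z)^2\Big).$$
This is the linear surjection above followed by a local diffeomorphism, and it equals $(0,Q)$ at the chosen $V$. By the implicit function theorem, for small $\varepsilon>0$ some nearby $Y$ realises $Q$ stably.

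Finally let $o$ be the node whose row in $U$ is $2e_d$. Then $(Re_d)_o\to2r_+\succ0$ as $\varepsilon\to0$. ∎

Call this design the *core*. We may extend it by *followers*, added one at a time. A follower $u$ listens to some earlier nodes and possibly to itself, with $K_{uu}\lambda(X_u)<1$. The earlier rows of $K$ are left unchanged.

**Lemma 5.** *A design consisting of the core and followers can be completed by $m$ further nodes, the anchors, to a design $\mathcal D_0$ that stably realises $Q$. Anchors listen only to themselves and are exponentially stable. While they are at their base points, the other nodes evolve as before. Moreover, $\mathcal D_0$ is a limit of mutual designs realising $Q$. These can have computable base points if $g,\alpha,Q$ are computable.*

*Proof.* Anchor $p$ has a loop of weight $\alpha$ and an interior base point near $e_p$. Since $g'(0)<g(1)$, it is stable, and $\phi_q(x)<x_q$ there for $q\neq p$. So its vector $c_u$ is positive.

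A node $u$ with row sum $\kappa_u<\alpha$ gives anchor $p$ the weight $(\alpha-\kappa_u)c_u(p)/(1-\kappa_u)$. All rows now sum to $\alpha$. As the anchors approach the vertices, the new $c_u$ tends to $(1-\alpha)c_u/(1-\kappa_u)$, so it is positive.

The matrix $A$ is block triangular, and the blocks of the anchors and followers are stable. Thus $R$ vanishes on anchors, $L$ ignores followers, and the jet is that of the core.

Put the anchors in layer $0$, the core in layer $1$, and the followers in layers $2,3,\dots$. If $u$ lies in layer $i$ and $v$ in a layer at most $i$, set $W_{uv}=W_{vu}=\varepsilon^iK_{uv}$. This is consistent, since $K$ is symmetric within layers, and $W$ has connected support. Normalising its rows to sum to $\alpha$ gives a matrix that tends to $K$ as $\varepsilon\to0$. Approximate $W$ by a symmetric rational matrix with the same support, and clear denominators. Because the realisation is stable, a small change of $X$ restores the jet $(0,Q)$.

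For computability, select as many coordinates of $X$ as there are equations, so that their Jacobian is invertible. Fix the other coordinates at nearby rational values. The derivatives of a smooth computable function are computable on compact intervals [21], so the jet is a computable function of the selected coordinates. They form an isolated zero of a computable map, and so are computable. ∎

### C. Proof of Theorem 2

Let $P$ be the following field, taken from [19], in the variables $v=(w,u_1,u_2)$:
$$w'=u_1^2+u_2^2-w,\qquad u_1'=(1-w)u_1-u_2,\qquad u_2'=(1-w)u_2+u_1 .$$
In polar coordinates $(\varrho,\vartheta)$ for $u$, it reads $w'=\varrho^2-w$, $\varrho'=(1-w)\varrho$, $\vartheta'=1$. The circle $w=\varrho=1$ is therefore exponentially attracting.

Take the core for $Q(r,v)=(-r^2,\ r^2P(v/r))$, so that $d=4$. Add followers with uniform preferences that listen only to $o$, with weight $\alpha$. On each of them $Re_4$ equals $\alpha J(X_o)(Re_4)_o\succ0$. With enough followers, the average over all nodes of the first coordinate of $Re_4$ is positive. This remains true in a nearby mutual design given by Lemma 5. Fix that design and its graph from Lemma 3.

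For small $\varepsilon$, add $\varepsilon^2Re_1/(1-\alpha)$ to the preferences. This adds $\varepsilon^2Re_1$ to the field. Allow also any further change of norm below $\varepsilon^3$, which we count as an error. Take long histories, constant on groups, with local shares within $\varepsilon^3$ of $X+\varepsilon R(1,1,1,0)$. By Lemmas 1 and 3, with probability at least $1-\delta$ the group averages are asymptotic to a path with error $O(\varepsilon^3)$.

As long as $|z|=O(\varepsilon)$, equation (2) gives $\zeta=O(\varepsilon^2)$ and $z'=Q(z)+\varepsilon^2e_1+O(\varepsilon^3)$. Writing $z=\varepsilon(r,v)$ and using the time $\varepsilon s$, we get
$$r'=1-r^2+O(\varepsilon),\qquad v'=r^2P(v/r)+O(\varepsilon).$$
Hence $r,w,\varrho$ stay within $O(\varepsilon)$ of $1$ forever, and $\vartheta'=1+O(\varepsilon)$. Asymptotically, the market share of product 1 is
$$\text{const}+\varepsilon(a_1\cos\vartheta+a_2\sin\vartheta)+O(\varepsilon^2),$$
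where $a_2>0$ does not depend on $\varepsilon$. For small $\varepsilon$ it does not converge. ∎

### D. Proof of Theorem 3

We first build a quadratic field that simulates $\mathcal M$ in spite of the errors left by Lemma 4. Consider curves satisfying
$$|z'-Q(z)|\le|z|^{9/4},\tag{3}$$
and let $\mathcal C=\{z\ne0:|(z_1,\dots,z_{d-1})|\le\kappa z_d\}$.

**Lemma 6.** *There is a homogeneous quadratic $Q$ with rational coefficients such that the following hold for every sufficiently small $\kappa\in(0,1)$.*

*(a) There is $\rho_1>0$ such that, while $z_d\le\rho_1$, a curve in $\mathcal C$ satisfying (3) stays in $\mathcal C$ and has $z_d^2/2\le z_d'\le2z_d^2$.*

*(b) Given $N$ and a rational $r_0>0$, one can compute a ball of nonzero starting points with the following property. Let a curve start there and satisfy (3) while $|z|\le r_0$. If $\mathcal M$ does not halt on $N$, then $|z|<r_0$ forever and $z\to0$. If it halts, the curve enters $\mathcal C$ before $|z|$ reaches $r_0$.*

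*Proof.* **A piecewise polynomial simulation.** The machine starts in state $1$, with $N$ in its first counter and the others zero. An instruction $\iota=(i,\pi)$ consists of a state $i$ and bits $\pi_j$, where $\pi_j=1$ means that counter $j$ is zero. It determines the next state and increments $\delta_j(\iota)\in\{-1,0,1\}$. The halting state leaves everything unchanged.

Put $[a]=\min(1,\max(0,3a-1))$, $[a]_1=[a]$ and $[a]_0=1-[a]$. Let $y=(u,I,S,c)$ consist of a clock, an instruction register, a state register and the counters. In a time $\vartheta$, define the system $y'=\Psi(y)$ by
$$\begin{aligned}
u_1'&=-u_2,\qquad u_2'=u_1,\\
I_\iota'&=(u_1)_+\Big([S_i]\prod_j[c_j]_{\pi_j}-I_\iota\Big),\\
S_i'&=(-u_1)_+\Big(\sum_{\iota:\ \mathrm{next}(\iota)=i}[I_\iota]-S_i\Big),\\
c_j'&=-(-u_1)_+\,c_j\sum_\iota\delta_j(\iota)[I_\iota].
\end{aligned}$$
Let $y_N$ have $u=(0,-1)$, $I=0$, $S=e_1$, $c_1=e^{-2N}$, and all other $c_j=1$. Put $\varpi=e^{-C_1(N+1)}$ for a large constant $C_1$. Allow an initial error $\varpi$ and a forcing of size $\varpi e^{-2\vartheta}$.

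The clock then satisfies $u_1=a\sin(\vartheta+\vartheta_0)+O(\varpi e^{-2\vartheta})$, with $a-1$ and $\vartheta_0$ of order $\varpi$. While $y$ is bounded, we may absorb the last term into the forcing. The gates $(u_1)_+$ and $(-u_1)_+$ then alternate, each with integral $2a$ over its half-period, up to $O(\varpi)$ at the start.

We show by induction that at the start of each period:

- $S$ is within $1/5$, entrywise, of the unit vector of the current state;
- $I$ has entries in $[-1/5,6/5]$;
- $|\log c_j+2aN_j|\le1/10$, where $N_j$ is the value of counter $j$.

In the first half-period $S$ and $c$ change only through the forcing. So $[S_i]$ and $[c_j]$ are exactly the indicators of the state and of $N_j=0$. The register $I$ is driven to the unit vector of the current instruction, and ends within $\frac65e^{-2a}+O(\varpi)<0.17$ of it.

In the second half-period $[I]$ is exactly that unit vector. So $S$ ends within $0.17$ of the unit vector of the next state, and $\log c_j$ changes by $-2a\delta_j$, apart from the forcing. Since $N_j\le N+1+\vartheta/2\pi$, we have $1/c_j\le Ce^{3N+\vartheta/2}$. The total error in $\log c_j$ over all time is thus $O(\varpi e^{3N})$, which closes the induction.

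Hence $y$ stays in a bounded set independent of $N$. The *flag* $[S_{\rm halt}]$ is always $0$ if $\mathcal M$ does not halt, and is eventually always $1$ if it does.

**A quadratic simulation.** The field $\Psi$ and the flag are computed from $y$ by a circuit of $l$ gates. Each gate is a rational affine combination, a product of two values, or the absolute value of an earlier gate. Let $W_i(y)$ be the value of gate $i$; it is locally Lipschitz.

Introduce variables $w_i,\mu,\psi$ and put $\Lambda=1+2\cdot3^l$. In a new time $\tau$, consider
$$y'=\mu\,w_{\rm out},\qquad\mu'=-\Lambda\mu^2,\qquad\psi'=\psi^2-1+2w_{\rm flag},$$
where $w_{\rm out}$ lists the gates computing $\Psi$. For an affine or product gate, let $w_i'$ be the gate applied to $y$ and the earlier $w_j$, minus $w_i$. For a gate $W_i=|W_j|$, let $w_i'=w_j^2+\mu-w_i^2$. This is a polynomial system $v'=P(v)$ of degree two in $v=(y,\mu,w,\psi)$.

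Allow an error of at most $\mu^2$ in each equation. Start in the open set
$$|y-y_N|<\varpi,\quad\mu_0/2<\mu<\mu_0,\quad0<w_i-W_i(y)<\mu,\quad|\psi+1|<1/4.\tag{4}$$
With $\vartheta=\int\mu\,d\tau$ we have
$$\frac1{2/\mu_0+(\Lambda+1)\tau}\le\mu\le\mu_0e^{-(\Lambda-1)\vartheta}.\tag{5}$$
In particular $\vartheta\to\infty$ as $\tau\to\infty$.

Put $D_i=|w_i-W_i(y)|$ and $\gamma_i=3^{-i}$. We claim that $D_i\le\mu^{\gamma_i}$ for all $i$ while $y$ is bounded, provided $\mu_0$ is small. As long as these bounds hold, $W_i(y)$ moves at speed $O(\mu)$.

For an affine or product gate, $D_i'\le-D_i+C\mu^{\gamma_{i-1}}$. For an absolute value, $w_i$ stays positive because $\mu>\mu^2$. Hence $w_i+W_i\ge D_i$, which gives $D_i'\le-D_i^2+C\mu^{\gamma_{i-1}}$. In both cases, at $D_i=\mu^{\gamma_i}$ we obtain
$$D_i'\le-\tfrac12\mu^{2\gamma_i}<-(\Lambda+1)\mu^{1+\gamma_i}\le(\mu^{\gamma_i})'.$$
This proves the claim.

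By (5), $dy/d\vartheta=\Psi(y)+O(\mu_0^{\gamma_l}e^{-2\vartheta})$. For $\mu_0$ small in terms of $\varpi$, the first step therefore applies, and $y,\mu,w$ stay bounded. Also $\psi>-2$ at all times. If $\mathcal M$ does not halt, $\psi$ stays below $-1/2$. If it halts, then eventually $\psi'\ge1/2$, so $\psi$ reaches any prescribed level.

**A homogeneous simulation.** For $z=(r,\tilde v)$ define
$$Q(z)=\big(-r^2,\ r^2P(\tilde v/r)-r\tilde v\big).$$
Put $v=\tilde v/r$ and $d\tau=r\,ds$. While $v$ is bounded, (3) becomes
$$dr/d\tau=-r+O(r^{5/4}),\qquad dv/d\tau=P(v)+O(r^{1/4}).$$
For small $r(0)>0$ we get $r(0)e^{-2\tau}\le r\le r(0)e^{-\tau/2}$, so $s$ and $\tau$ tend to infinity together. By the lower bound in (5), the error $O(r^{1/4})$ stays below $\mu^2/2$ if $r(0)$ is small in terms of $\mu_0$.

The second step thus applies until $\psi$ reaches a fixed level $\psi^*$. The last coordinate is $z_d=r\psi$, and the others have norm at most $C_0r$. With $\psi^*=C_0/\kappa$, reaching this level means entering $\mathcal C$. Until then $|z|\le Cr(0)$, which we make smaller than $r_0$. All the requirements on the starting point are computable strict inequalities, so we can compute a ball of such points. This proves (b).

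For (a), note that $z_d$ appears only in $Q_d=z_d^2-r^2+2r\tilde v_{\rm flag}-rz_d$. In $\mathcal C$ we therefore have $z_d'=z_d^2(1+O(\kappa+z_d^{1/4}))$. The other coordinates move at speed at most $C(\kappa^2+z_d^{1/4})z_d^2$. This is less than $\kappa z_d^2/2$ for small $\kappa$ and then small $\rho_1$. ∎

Next we need a node that turns a small, slow signal into a permanent change. Let $\omega=(m-1,-1,\dots,-1)\succ0$.

**Lemma 7.** *Under (H) there is a smooth curve $\chi(w)$ of led points, $w_-\le w\le w_+$, with $w_-<0<w_+$ and the following properties. Put $X^*=\chi(0)$ and $\theta=1/\lambda(X^*)$. Then $\theta<\alpha$, the vector $X^*-\theta\phi(X^*)$ is positive, $\chi(w_-)\prec X^*\prec\chi(w_+)$, and*
$$X^*-\chi(w)+\theta\big(\phi(\chi(w))-\phi(X^*)\big)\succeq cw^2\omega.\tag{6}$$
*For a fixed power and any fixed $\alpha$, hypothesis (H) holds for large $m$. We can then arrange that $\phi_1(X^*)\to0$ and $\phi_1(\chi(w_+))\to1$ as $m\to\infty$.*

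*Proof.* In general take $\chi(w)=X_++wr_++w^2r'$, in the notation of Proposition 1. The map $\theta J(X_+)-I$ has range $\ker\ell_+$. So we can choose $r'$ to make the left side of (6) equal to $q_+w^2r_++O(w^3)$. A short interval of $w$ then works.

Now let $g(x)=x^\beta$. For fixed $a$, the ratio defining $\Gamma_3$ tends to $\beta/3a$ as $m\to\infty$. Hence $\Gamma_3\to\infty$ and (H) holds for large $m$.

Consider the line of points $(a,\frac{1-a}{m-1},\dots,\frac{1-a}{m-1})$. On it $\phi_1$ equals
$$p(a)=\frac{a^\beta}{a^\beta+(m-1)^{1-\beta}(1-a)^\beta},$$
and $m\,p(y/m)\to y^\beta$ in $C^2$ on compact subsets of $(0,\infty)$. Fix $y_0>1$ with $\theta_\infty:=1/(\beta y_0^{\beta-1})<\alpha$. Put $a^*=y_0/m$, and parametrise the line by $w=a-a^*$.

By symmetry $\omega$ is an eigenvector at $X^*$, and it is the leading one by Lemma 2(b). Thus $\theta=1/p'(a^*)\to\theta_\infty$. The vector $X^*-\theta\phi(X^*)$ is positive for large $m$: its first entry is asymptotic to $(1-1/\beta)y_0/m$, and the others to $(1-\theta_\infty)/m$.

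The left side of (6) is $f(a)\omega/(m-1)$, where $f(a)=a^*-a+\theta(p(a)-p(a^*))$ has a double zero at $a^*$. Fix $y_-\in(1,y_0)$ and a large $y_+$. For large $m$ we have $f''>0$ on $[y_-/m,y_+/m]$. On $[y_+/m,\theta_\infty/4]$ we have
$$a/p(a)\le\theta_\infty/4+(y_+/2)^{1-\beta}<\theta,$$
so $f>0$ there. Hence (6) holds for $a\in[y_-/m,\theta_\infty/4]$. Finally $p(a^*)\to0$ and $p(\theta_\infty/4)\to1$. ∎

**The design.** Take $Q$ from Lemma 6 and its core from Proposition 1. By Lemma 2(b), $J(X_o)(Re_d)_o\succ0$. We can therefore fix $\kappa$ so small that, for states of the core with $z\in\mathcal C$ small and $\zeta=O(|z|^{3/2})$,
$$\phi(x_o)-\phi(X_o)\succeq cz_d\,\omega.\tag{7}$$

Add a follower $\star$, the *latch*, with base point $X^*$, a loop of weight $\theta-\rho$, and weight $\nu$ on $o$. Fix $\nu$ so small that, for all small $\rho$, this is a design and the field of the latch is $\succ0$ at $\chi(w_-)$ and at $\chi(w_+)$, whatever $x_o$ is. This is possible by (6). The value of $\rho>0$ is fixed below, in terms of the core, $\chi$ and $\nu$ only.

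Add many further followers, the *audience*, with uniform preferences. They listen only to the latch, with weight $\alpha$. Let $\mathcal D_0$ be the completion given by Lemma 5.

We use the following comparison. Suppose $y$ is led, $x_\star\succeq y$, and the two agree in a coordinate $q\ne1$. By Lemma 2(b), that coordinate of the latch's field is no larger at $x_\star$ than at $y$. So if a curve $y(s)$ of led points has field $\succ y'(s)$, the relation $x_\star\succ y(s)$ persists.

In particular the conditions $x_\star\succ\chi(w_-)$ and $x_\star\succ\chi(w_+)$ are permanent. This remains true for nearby designs and small errors, provided the anchors stay close to their base points.

**Flipping the latch.** Consider an exact solution of $\mathcal D_0$ starting with the anchors at their base points and with
$$z\in\mathcal C,\qquad z_d\le\rho/2,\qquad|\zeta|\le|z|^{3/2},\qquad x_\star\succ\chi(w_-).$$
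We claim that it reaches $x_\star\succ\chi(w_+)$.

The core evolves on its own. Apply Lemma 4 to the core alone, with $\gamma=3/2$. For small $\rho$ it gives (3) while $|z|\le2\rho$. By Lemma 6(a), $z$ stays in $\mathcal C$ and $z_d$ grows to $\rho$, spending time at least $1/(2\rho)$ in $[\rho/2,\rho]$.

During that time, (6) and (7) show that the latch's field at $\chi(w)$ is
$$\succeq(cw^2-C\rho|w|+c\nu\rho)\,\omega\succeq c'(w^2+\rho)\,\omega,$$
where $c'$ does not depend on $\rho$, and $\rho$ is small. Compare with $\chi(w(s))$, where $w'=c''(w^2+\rho)$ for a small $c''$, starting from $w_-$. This curve reaches $w_+$ in time at most $\pi/(c''\sqrt\rho)$. Fix $\rho$ so small that this is less than $1/(2\rho)$. The claim follows.

**Passing to a graph.** Apply Lemma 4 to $\mathcal D_0$ with $\gamma=7/4$. It provides $\rho'\in(0,\rho/2)$ such that, in all nearby designs realising $Q$, the paths covered by that lemma satisfy (3) and $|\zeta|\le|z|^{3/2}$ while $|z|\le2\rho'$. Decrease $\rho'$ so that these bounds also force $x_\star\succ\chi(w_-)$.

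Let $\mathcal S$ be the compact set of states of $\mathcal D_0$ with $z\in\mathcal C$, $z_d=\rho'$, $|\zeta|\le|z|^{3/2}$, and the anchors at their base points. Every solution from $\mathcal S$ reaches the open set $\{x_\star\succ\chi(w_+)\}$. By compactness and continuous dependence, so does every $\eta$-path that starts close enough to $\mathcal S$, for small $\eta$ and any design close enough to $\mathcal D_0$.

The anchors of $\mathcal D_0$ are exponentially stable and listen only to themselves. So they stay forever as close to their base points as we wish, if they start close, $\eta$ is small and the design is close to $\mathcal D_0$.

Using Lemma 5, fix a computable mutual design realising $Q$ that is close enough to $\mathcal D_0$ for all these statements. Fix also a small rational $r_0<\rho'$ and the graph of Lemma 3. None of these choices depends on $N$ or $\delta$.

**The reduction.** Given $N$ and $\delta$, compute the ball of Lemma 6(b), with centre $\hat z$. The point $X$ and the maps $R,L$ are computable. We can therefore find rational local shares, constant on groups, so close to $X+R\hat z$ that $z$ lies in the ball and $|\zeta|\le|z|^{7/4}$.

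Output histories with these shares and a common length $k$. By Lemmas 1 and 3 we can compute a $k$ such that, with probability at least $1-\delta$, the group averages are asymptotic to an $\eta$-path from this point, with $\eta$ as small as required above and in Lemma 4. The finitely many fixed constants involved are built into the algorithm as rational bounds. Put
$$\sigma^-=\frac{1-\alpha}m+\alpha\phi_1(X^*),\qquad\sigma^+=\frac{1-\alpha}m+\alpha\phi_1(\chi(w_+)).$$
By Lemma 2(b), $\sigma^-<\sigma^+$.

If $\mathcal M$ does not halt on $N$, then $z\to0$, hence $\zeta\to0$ and $x\to X$. The share of product 1 in the audience converges to a value close to $\sigma^-$.

If $\mathcal M$ halts, Lemma 6 carries $z$ into $\mathcal C$ and on to $z_d=\rho'$. The state is then close to $\mathcal S$, so from some time on $x_\star\succ\chi(w_+)$. Audience nodes still listen only to the latch in the mutual design. The lower limit of their share is thus at least $\sigma^+$, up to the small change in their preferences.

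The audience can be made an arbitrarily large fraction of the users before the anchors and $\rho'$ are chosen. Any rationals with $\sigma^-<\sigma_0<\sigma_1<\sigma^+$ can therefore be used. For a power, Lemma 7 gives $\sigma^-\to0$ and $\sigma^+\to\alpha$ as $m\to\infty$, which proves the last statement. ∎
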